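\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}

\title{How dense must a network be for the negative parameter Katz series to converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noferini and Wood showed that the Katz ranking of a network with adjacency matrix $A$ can be read off its complement $B=ee^T-A$ by using a negative Katz parameter. The resulting alternating sum over walks converges for every admissible parameter precisely when the spectral radii satisfy $\rho(B)\le\rho(A)$, and they proved that this holds if less than $1/4$ of the potential edges are missing. We study how far this constant can be raised, for graphs with weights in $[0,1]$. For undirected graphs the best constant is $7/16$. More generally, for undirected graphs and every $\kappa>0$, we find the exact density of missing edges at which $\rho(B)/\rho(A)$ can first reach $\kappa$. For directed graphs the best constant is strictly smaller: we place it between $28/81$ and $3/8$, and leave its exact value open. We do solve the directed problem exactly for $\kappa\le 2/3$, and asymptotically for $\kappa\to\infty$. In particular, the original hypothesis implies $\rho(B)<\frac{\sqrt5-1}{2}\rho(A)$, and this factor is optimal.
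\end{abstract}

\textbf{Keywords:} Katz centrality, negative parameter, complement graph, spectral radius, Nordhaus--Gaddum problem

\section{Introduction}

Katz centrality \cite{Katz} scores a node of a network by counting the walks that leave it, a walk of length $k$ receiving the weight $t^k$. Each term of this series costs one multiplication by the adjacency matrix $A$, which is expensive if most edges are present. Noferini and Wood \cite{NW} observed that the same ranking is obtained from the complement graph, whose adjacency matrix we call $B$, after replacing $t$ by $-t$. This moves the computation to the missing edges, and it expresses the ranking as a count of even walks minus a count of odd walks in the complement.

Their equivalence is an identity between resolvents, and it holds at every density. The expansion in walks, and the iteration that sums it, need more. The parameter $t$ may be as large as $\rho(A)^{-1}$, while the series on the complement has radius of convergence $\rho(B)^{-1}$. By \cite[Proposition 3.3]{NW}, $\rho(B)<\rho(A)$ when fewer than $n^2/4$ edges are missing from a possibly directed graph with $n$ nodes. However, the complement remains the sparser of the two graphs until $n^2/2$ edges are missing. Such intermediate densities occur in the financial networks of \cite[Section 4]{NW}, for which the authors suggest switching between a graph and its complement according to sparsity. It is thus natural to ask where, between $1/4$ and $1/2$, the series can first diverge.

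For directed graphs, one cannot get beyond $1/4$ by estimating the two spectral radii separately. Indeed, split the nodes into two halves. If $B$ consists of one diagonal block of ones then $\rho(B)=n/2$, and if it consists of one off-diagonal block of ones then $\rho(A)=n/2$. Any improvement has to show that a large $\rho(B)$ and a small $\rho(A)$ require different edges.

In this article we prove inequalities of this kind, and we construct graphs that show their limits. Section \ref{sec:background} sets up the problem and discusses earlier work. Section \ref{sec:main} contains the results. For undirected graphs the answer is complete: Theorem \ref{thm:undirected} gives the exact threshold for every value of the ratio $\rho(B)/\rho(A)$, and Corollary \ref{cor:716} shows that the optimal replacement for $1/4$ is $7/16$ and identifies the extremal graphs. For directed graphs, Theorem \ref{thm:directed} shows that $1/4$ can be raised to $28/81\approx0.346$ but not beyond $3/8=0.375$; we have not closed this gap. The same theorem gives the exact worst-case ratio for directed graphs up to density $100/361$, which includes the whole range covered in \cite{NW}, and the asymptotics of the threshold for small Katz parameters. Section \ref{sec:values} evaluates the thresholds at the parameters used in \cite{NW}.

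\section{Background material}\label{sec:background}

We write $e$ for the vector of all ones, and inequalities between vectors or matrices are meant elementwise. We freely use the following facts on a non-negative matrix $M$ \cite[Chapter 8]{HJ}. Its spectral radius $\rho(M)$ is continuous and nondecreasing in the entries, and it has non-negative left and right eigenvectors. If $v\geq0$ is nonzero and $Mv\ge\lambda v$, then $\rho(M)\ge\lambda$. If $v>0$ and $Mv=\lambda v$, then $\rho(M)=\lambda$.

\begin{definition}
A \emph{pair} of size $n$ consists of non-negative $n\times n$ matrices $A,B$ with $A+B=ee^T$. It is \emph{undirected} if $A$ is symmetric, and \emph{unweighted} if all entries are $0$ or $1$. We set
\[ \alpha=\frac{\rho(A)}{n},\qquad \beta=\frac{\rho(B)}{n},\qquad p=\frac{e^TBe}{n^2}. \]
\end{definition}

In the unweighted case, $p$ is the fraction of potential edges that the network lacks. For $0<t<\rho(A)^{-1}$, the Katz vector $(I-tA)^{-1}e$ is a positive multiple of $(I+tB)^{-1}e$ \cite[Theorem 3.1]{NW}. The walk expansion of the latter vector is
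\begin{equation}\label{eq:series}
 \sum_{k=0}^\infty(-t)^kB^ke,
\end{equation}
and its partial sums are the iterates of $y\leftarrow e-tBy$ started at $y=e$. Since $\|B^ke\|_\infty=\|B^k\|_\infty\ge\rho(B)^k$, the series \eqref{eq:series} converges if and only if $t\rho(B)<1$. Its terms then decay at the geometric rate $t\rho(B)$, compared with $t\rho(A)$ for the classical series. Both convergence and speed are therefore governed by $\rho(B)/\rho(A)$.

\begin{definition}
For $\kappa>0$, let $p_d(\kappa)$ be the infimum of $p$ over all pairs, of all sizes, such that $\rho(B)\ge\kappa\rho(A)$. Let $p_u(\kappa)$ be the same infimum over undirected pairs.
\end{definition}

If $t=\theta/\rho(A)$ with $0<\theta<1$, then $p_d(1/\theta)$ is the largest constant such that \eqref{eq:series} converges whenever $p$ is below it, and similarly for $p_u(1/\theta)$. In this notation, \cite[Proposition 3.3]{NW} corresponds to $p_d(1)\ge1/4$.

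Comparing the spectral radii of a graph and of its complement is a classical problem of Nordhaus--Gaddum type, but the results we know concern their sum. For simple undirected graphs, Nikiforov \cite{Nik} conjectured that the maximum of the sum is $4n/3+O(1)$, and Terpai \cite{Terpai} proved it. The extremal graphs were found by Liu \cite{Liu} for large $n$ and by Cheng and Weng \cite{CW} for all $n$; see also \cite{Agarwal}. Up to complementation, they consist of a clique on about $2n/3$ nodes together with isolated nodes. This configuration gives $p_u(1)\le4/9$, and it turns out not to be optimal for our problem. In the other direction, the standard bounds $\beta\le\sqrt p$ and $\alpha\ge1-p$ give $p_u(1)\ge(3-\sqrt5)/2\approx0.382$. The second of these bounds fails for directed graphs, whose minimum spectral radius for a given number of missing edges was studied by Brualdi and Solheid \cite{BS}. We are not aware of earlier work that determines $p_u$ or $p_d$. Negative Katz parameters go back to Bonacich \cite{Bonacich}, and the walk generating function of the missing edges at a negative argument also appears in recent work of Stevanovi\'c \cite{Stev}.

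Our examples are described by block patterns.

\begin{definition}
A \emph{template} consists of a positive vector $\sigma$ of class sizes, with $e^T\sigma=1$, and a square matrix $W$ of the same order with entries in $[0,1]$. Its \emph{density} is $\sigma^TW\sigma$, and its \emph{quotient matrices} are
\[ Q_B=W\diag(\sigma),\qquad Q_A=(ee^T-W)\diag(\sigma). \]
\end{definition}

The next lemma collects two routine reductions.

\begin{lemma}\label{lem:reduction}
Let $\kappa>0$.
\begin{enumerate}
\item[(a)] In the definitions of $p_d(\kappa)$ and $p_u(\kappa)$ it suffices to consider pairs with $\beta=\kappa\alpha>0$.
\item[(b)] Suppose that a template of density $\pi$ satisfies $\rho(Q_B)\ge\kappa\rho(Q_A)$, and let $\delta>0$. Then, for all large $n$, there is an unweighted pair of size $n$ such that $B$ has zero diagonal, $\rho(B)>\kappa\rho(A)$ and $p<\pi+\delta$. If $W$ is symmetric, the pair can be chosen undirected.
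\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\rho(B)\ge\kappa\rho(A)$. By continuity, equality holds for the pair $(ee^T-sB,sB)$ for some $s\in(0,1]$, and the density of this pair is $sp\le p$. The two spectral radii of a pair cannot both vanish, since their sum is at least $A_{11}+B_{11}=1$.

(b) Replace $W$ by $W+\eta(ee^T-W)$, where $0<\eta<\min(1,\delta/2)$. This multiplies $Q_A$ by $1-\eta$, makes $Q_B$ positive without decreasing it, and adds at most $\eta$ to the density. Hence, now $\rho(Q_B)>\kappa\rho(Q_A)$.

Split $n$ nodes into classes of sizes $\sigma_in+O(1)$. For distinct nodes in classes $i$ and $j$, put the corresponding edge in $B$ with probability $W_{ij}$, independently for all ordered pairs of nodes (unordered pairs, in the undirected case). By Hoeffding's inequality and a union bound, there is an outcome in which, uniformly, each node of class $i$ has $n((Q_B)_{ij}+o(1))$ out-neighbours in class $j$. Let $Q^-_{ij}$ and $Q^+_{ij}$ be the least and the greatest of these numbers. By induction, the entries of $B^ke$ on class $i$ lie between $((Q^-)^ke)_i$ and $((Q^+)^ke)_i$, so that $\rho(Q^-)\le\rho(B)\le\rho(Q^+)$. Thus $\beta\to\rho(Q_B)$. In the same way $\alpha\to\rho(Q_A)$, and clearly $p\to\sigma^TW\sigma$.
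\end{proof}

Every pair is itself a template, with $\sigma=e/n$ and $W=B$. Therefore, the thresholds $p_d$ and $p_u$ do not change if we only allow large unweighted graphs, or if we require the strict inequality $\rho(B)>\kappa\rho(A)$.

\section{Density thresholds for Katz centrality via the complement graph}\label{sec:main}

\subsection{Undirected graphs}

We begin with three inequalities. The first is standard, while the other two couple the two spectral radii.

\begin{lemma}\label{lem:undirected}
Every undirected pair with $\alpha,\beta>0$ satisfies
\begin{align}
 p&\ge\beta^2, \label{eq:u0}\\
 p&\ge1-\alpha+\frac{\beta}{\alpha}(\alpha+\beta-1)^2, \label{eq:u1}\\
 p&\ge1-\beta+\beta^2-\alpha^2\qquad\text{if }\beta\ge\alpha. \label{eq:u2}
\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:u0} follows from $\rho(B)^2\le\|B\|_F^2\le e^TBe$. For the other two, take $x\ge0$ with $Bx=n\beta x$ and $e^Tx=n\beta$. Then
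\begin{equation}\label{eq:Ax}
 Ax=n\beta(e-x),
\end{equation}
and in particular $0\le x\le e$. The matrix $M=n\alpha I-A$ is positive semidefinite, and
\[ e^TMe=n^2(\alpha-1+p),\qquad e^TMx=n^2\beta(\alpha+\beta-1). \]
Moreover,
\begin{equation}\label{eq:xMx}
 x^TMx\le n\alpha\,x^Tx\le n\alpha\,e^Tx=n^2\alpha\beta.
\end{equation}
The Cauchy--Schwarz inequality $(e^TMx)^2\le(e^TMe)(x^TMx)$ now gives \eqref{eq:u1}.

If $\beta\ge\alpha$, then $N=(n^2\alpha^2I-A^2)(n\beta I+A)$ is positive semidefinite, because the eigenvalues of $A$ lie in $[-n\alpha,n\alpha]$. By \eqref{eq:Ax}, $(n\beta I+A)x=n\beta e$. Hence,
\begin{align*}
 0\le x^TNx&=n\beta\,e^T\left[n^2(\alpha^2-\beta^2)I+(n\beta I-A)(n\beta I+A)\right]x\\
 &=n^4\beta^2\left(\alpha^2-\beta^2+\beta-(1-p)\right),
\end{align*}
which is \eqref{eq:u2}.
\end{proof}

These inequalities suffice to determine the whole function $p_u$. Let $\kappa_1\approx0.829$ be the unique positive root of $2\kappa^3+\kappa^2-\kappa-1$, and let $\kappa_2\approx1.438$ be the unique positive root of $2\kappa^3-\kappa^2-2\kappa-1$.

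\begin{theorem}\label{thm:undirected}
For undirected graphs, the threshold is
\[
p_u(\kappa)=\begin{cases}
\left(\dfrac{\kappa+\kappa^2}{1+\kappa+\kappa^2}\right)^2 & \text{if } 0<\kappa\le\kappa_1,\\[3mm]
\dfrac{\kappa}{1+\kappa}-\dfrac{1}{4\kappa(1+\kappa)^2} & \text{if } \kappa_1\le\kappa\le\kappa_2,\\[3mm]
1-\dfrac{2\kappa^2}{(1+\kappa^2)^2} & \text{if } \kappa_2\le\kappa\le\sqrt3,\\[3mm]
1-\dfrac{\kappa^2}{4(\kappa^2-1)} & \text{if } \sqrt3\le\kappa\le2,\\[3mm]
\dfrac{\kappa}{1+\kappa} & \text{if } \kappa\ge2.
\end{cases}
\]
\end{theorem}
\begin{proof}
\emph{Lower bounds.} By Lemma \ref{lem:reduction}(a) we may assume $\beta=\kappa\alpha>0$. The right hand sides of \eqref{eq:u0}--\eqref{eq:u2} become
\[ g_0(\alpha)=\kappa^2\alpha^2,\quad g_1(\alpha)=1-\alpha+\kappa((1+\kappa)\alpha-1)^2,\quad g_2(\alpha)=1-\kappa\alpha+(\kappa^2-1)\alpha^2, \]
where $g_2$ will only be used for $\kappa>1$. Expanding shows that
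\begin{align}
 g_1-g_0&=(1-\kappa\alpha)\left(1+\kappa-(1+\kappa+\kappa^2)\alpha\right),\label{eq:g10}\\
 g_1-g_2&=((1+\kappa)\alpha-1)\left((1+\kappa^2)\alpha-\kappa\right).\notag
\end{align}
Define
\begin{gather*}
 a_1=\frac{1+\kappa}{1+\kappa+\kappa^2},\qquad a_2=\frac1{1+\kappa}+\frac1{2\kappa(1+\kappa)^2},\qquad a_3=\frac{\kappa}{1+\kappa^2},\\
 a_4=\frac{\kappa}{2(\kappa^2-1)}\quad(\kappa>1),\qquad a_5=\frac1{1+\kappa}.
\end{gather*}
Then $g_0=g_1$ at $a_1$, and $g_1=g_2$ at $a_3$ and at $a_5$. The convex parabolas $g_1$ and $g_2$ have their minima at $a_2$ and $a_4$, respectively. We always have $a_3<a_1$ and $a_5<a_2$. Clearing denominators gives
\[ a_1\le a_2\iff\kappa\le\kappa_1,\qquad a_3\le a_2\iff\kappa\le\kappa_2, \]
and, for $\kappa>1$,
\[ a_3\le a_4\iff\kappa\le\sqrt3,\qquad a_5\le a_4\iff\kappa\le2, \]
with equality on one side exactly when there is equality on the other. We treat the five ranges in order.
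\begin{enumerate}
\item Here $a_1\le a_2$. Using $g_1$ if $\alpha\le a_1$ and $g_0$ if $\alpha\ge a_1$, we get $p\ge g_0(a_1)$.
\item We have $p\ge g_1(\alpha)\ge g_1(a_2)$.
\item Here $a_2\le a_3\le a_4$. Using $g_2$ if $\alpha\le a_3$ and $g_1$ if $\alpha\ge a_3$, we get $p\ge g_2(a_3)$.
\item We have $p\ge g_2(\alpha)\ge g_2(a_4)$.
\item Here $a_4\le a_5<a_2$. Using $g_1$ if $\alpha\le a_5$ and $g_2$ if $\alpha\ge a_5$, we get $p\ge g_1(a_5)$.
\end{enumerate}
These are the five values in the statement.

\emph{Upper bounds.} By Lemma \ref{lem:reduction}(b), it suffices to exhibit symmetric templates. In range $i\in\{1,2,3\}$, set
\[ a=a_i,\qquad b=\kappa a,\qquad s=1+\kappa-(1+\kappa+\kappa^2)a. \]
In each of these ranges $a_3\le a\le a_1$, which gives $0<b<1$ and $0\le s\le1-b$. Take $\sigma=(b,1-b)^T$ and $W=\diag(1,s/(1-b))$. Then
\[ Q_B=\begin{bmatrix}b&0\\0&s\end{bmatrix},\qquad Q_A=\begin{bmatrix}0&1-b\\b&1-b-s\end{bmatrix},\qquad Q_A\begin{bmatrix}1-b\\a\end{bmatrix}=a\begin{bmatrix}1-b\\a\end{bmatrix}. \]
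Thus $\rho(Q_B)\ge b=\kappa\rho(Q_A)$. By \eqref{eq:g10}, the density is $b^2+(1-b)s=g_1(a)$, as required.

In range 4, choose two classes with $\sigma_1\sigma_2=\kappa^2/16\le1/4$, and let $y=2/(\kappa^2-1)\le1$. Take $W_{11}=W_{22}=1$ and $W_{12}=W_{21}=1-y$. Then $\rho(Q_A)=y\kappa/4=a_4$. The matrix $Q_B$ has trace $1$ and determinant $\sigma_1\sigma_2y(2-y)=\kappa a_4(1-\kappa a_4)$, so it has the eigenvalue $\kappa a_4$. The density is $1-2y\sigma_1\sigma_2=g_2(a_4)$.

In range 5, take a single class with $W=\kappa/(1+\kappa)$.
\end{proof}

The case $\kappa=1$ lies in the second range, and it is the optimal undirected form of \cite[Proposition 3.3]{NW}.

\begin{corollary}\label{cor:716}
Consider an undirected pair of size $n$. If $p<7/16$, then $\rho(B)<\rho(A)$. The same holds if $p=7/16$, unless, after relabelling the nodes, $B$ is the direct sum of the all-ones matrix of order $5n/8$ and of a matrix of order $3n/8$ with all row sums equal to $n/8$. In this exceptional case, $\rho(A)=\rho(B)=5n/8$.
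\end{corollary}
\begin{proof}
The first claim follows from $p_u(1)=7/16$. Suppose that $p=7/16$ and $\beta\ge\alpha$. Then $\beta=\alpha$, since otherwise the scaling in Lemma \ref{lem:reduction}(a) would give a smaller density. Inequality \eqref{eq:u1} reads
\[ p\ge\frac7{16}+4\left(\alpha-\frac58\right)^2. \]
Hence $\alpha=5/8$, and equality holds both in \eqref{eq:xMx} and in the Cauchy--Schwarz inequality. From $x^Tx=e^Tx$, we see that $x$ is the indicator vector of a set $S$ of $5n/8$ nodes. The equation $Bx=|S|x$ says that $B$ equals $1$ on $S\times S$ and $0$ between $S$ and the other nodes. Moreover, $Me$ is a multiple of $Mx$, which by \eqref{eq:Ax} is constant outside $S$. Thus the row sums of $B$ are constant outside $S$, and $p=7/16$ forces them to equal $n/8$.

Conversely, for such a matrix $\rho(B)=5n/8$, and the vector equal to $3$ on $S$ and to $5$ elsewhere is an eigenvector of $A$ with eigenvalue $5n/8$.
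\end{proof}

The smallest extremal example has $n=8$, and $B$ is the direct sum of the $5\times5$ all-ones matrix and the $3\times3$ identity. The edges outside the clique contribute nothing to $\rho(B)$. They are there to lower $\rho(A)$, and this is why the threshold is below $4/9$.

\subsection{Directed graphs}

Without symmetry, Rayleigh quotients no longer bound $\rho(A)$ from below, and we need another method. As a guide, suppose that $A$ is block lower triangular, with all-ones diagonal blocks of order $\rho(A)$. Then every node outside the last block sends edges of $B$ to the whole of that block. After removing the last block, the same is true of the next one. The following lemma shows that every graph has this structure, provided that nodes can be split into fractions.

\begin{lemma}\label{lem:peel}
Consider a pair with $a=\rho(A)>0$, and let $0\le m\le e$ be a vector with $e^Tm\ge a$. Then there is a vector $q$ such that
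\[ 0\le q\le m,\qquad e^Tq=a,\qquad Bq\ge a(m-q). \]
\end{lemma}
\begin{proof}
Let $D=\diag(m)$, and consider the non-negative matrices $N_s=D(ee^T-sB)$ for $0\le s\le1$. We have $\rho(N_0)=e^Tm\ge a$ and $\rho(N_1)=\rho(DA)\le a$. Hence $\rho(N_s)=a$ for some $s$. Take $q\ge0$ with $N_sq=aq$ and $e^Tq=a$. The eigenvalue equation reads $a(m-q)=sDBq$, and $0\le sDBq\le Bq$.
\end{proof}

We now remove $k$ such fractional blocks, and follow a left Perron vector of $B$ through the process.

\begin{proposition}\label{prop:peel}
For every pair with $\alpha,\beta>0$ and every integer $0\le k\le1/\alpha$,
\begin{equation}\label{eq:peel}
 p\ge k\alpha-\frac{k(k+1)}2\alpha^2+\beta^2\left(\frac{\beta}{\alpha+\beta}\right)^k.
\end{equation}
\end{proposition}
\begin{proof}
Write $a=\rho(A)$, $b=\rho(B)$ and $\varphi=b/(a+b)$. Let $m_0=e$. For $j=1,\dots,k$, apply Lemma \ref{lem:peel} to $m_{j-1}$ to obtain $q_j$, and set
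\[ m_j=m_{j-1}-q_j\geq 0,\qquad r_j=Bq_j-am_j\ge0. \]
The lemma applies because $e^Tm_{j-1}=n-(j-1)a\ge a$. Since $e=q_1+\dots+q_k+m_k$,
\[ e^TBe=\sum_{j=1}^ka(n-ja)+R,\qquad\text{where}\quad R=e^TBm_k+\sum_{j=1}^ke^Tr_j. \]
It remains to show that $R\ge b^2\varphi^k$.

Take $u\ge0$ with $u^TB=bu^T$ and $\max_iu_i=1$. The eigenvalue equation at an index where $u_i=1$ gives $u^Te\ge b$. Moreover,
\[ b\,u^Tm_{j-1}=b\,u^Tm_j+u^TBq_j=(a+b)\,u^Tm_j+u^Tr_j. \]
Multiplying by $\varphi^{k-j+1}\le1$ and using $u\le e$, we obtain
\[ \varphi^{k-j+1}\,b\,u^Tm_{j-1}\le\varphi^{k-j}\,b\,u^Tm_j+e^Tr_j. \]
These inequalities telescope. As $b\,u^Tm_k=u^TBm_k\le e^TBm_k$, we conclude that
\[ b^2\varphi^k\le\varphi^k\,b\,u^Te\le b\,u^Tm_k+\sum_{j=1}^ke^Tr_j\le R. \qedhere \]
\end{proof}

\begin{remark}
Without its last term, \eqref{eq:peel} is a bound for the problem of Brualdi and Solheid \cite{BS}. Our contribution is the last term, which counts the further edges needed to make $\rho(B)$ large. The first step of the process, in which $e-q_1$ is tested against a Perron vector of the complement, is close to the deficit vector argument used for undirected graphs in \cite[Lemma 12]{Agarwal}.
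\end{remark}

Optimizing over $k$ gives a lower bound for $p_d$, and a block triangular construction gives an upper bound of similar form.

\begin{proposition}\label{prop:twosided}
Let $\kappa>0$ and $\varphi=\kappa/(1+\kappa)$. For integers $k\ge1$, set $d_k=\kappa\varphi^k$, $c_k=\kappa^2/(\kappa+\varphi^{1-k})$, and
\[ P_k=\frac12-\frac{k-d_k(2\kappa-d_k)}{2(k+d_k)^2},\qquad U_k=\frac12-\frac{k-c_k(2+c_k)}{2(k+c_k)^2}. \]
Then $\inf_kP_k\le p_d(\kappa)\le\inf_kU_k$.
\end{proposition}
\begin{proof}
For the lower bound, assume $\beta=\kappa\alpha>0$. The right hand side of \eqref{eq:peel} becomes
\[ h_k(\alpha)=k\alpha+\left(\kappa^2\varphi^k-\frac{k(k+1)}2\right)\alpha^2. \]
Since $\kappa(1-\varphi)=\varphi$, we have $h_k(\alpha)-h_{k-1}(\alpha)=\alpha(1-(k+d_k)\alpha)$. Thus $h_{k-1}$ and $h_k$ agree at $\alpha_k=1/(k+d_k)$, and substitution shows that their common value is $P_k$. The sequence $\alpha_k$ decreases to $0$, because $d_k-d_{k+1}=\varphi^{k+1}<1$.

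If $\alpha\ge\alpha_1$, then $p\ge h_0(\alpha)\ge h_0(\alpha_1)=P_1$. Otherwise, $\alpha_{k+1}\le\alpha\le\alpha_k$ for some $k\ge1$. Then $k\le1/\alpha$, so $p\ge h_k(\alpha)$. On the positive axis, $h_k$ is concave or increasing, according to the sign of its quadratic coefficient. In both cases $h_k(\alpha)\ge\min(P_k,P_{k+1})$.

For the upper bound, let $c=c_k$ and $L=k+c$. Take classes $0,1,\dots,k$ with $\sigma=(c,1,\dots,1)^T/L$. Set $W_{ij}=1$ if $i<j$ or $(i,j)\in\{(0,0),(k,0)\}$, and $W_{ij}=0$ otherwise. The matrix $LQ_A$ is lower triangular with diagonal $(0,1,\dots,1)$, so its spectral radius is $1$. Define
\[ v_0=\kappa/c,\qquad v_j=\kappa^{-1}\varphi^{j+1-k}\quad(1\le j<k),\qquad v_k=1. \]
By downward induction, $\sum_{i>j}v_i=\varphi^{j+1-k}$ for $0\le j<k$. It follows that $LQ_Bv=\kappa v$; in row $0$, this is the definition of $c$. The density of the template is
\[ \frac1{L^2}\left(\frac{L^2-k-c^2}2+c^2+c\right)=U_k, \]
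and Lemma \ref{lem:reduction}(b) concludes the proof.
\end{proof}

\begin{theorem}\label{thm:directed}
For directed graphs, the following hold.
\begin{enumerate}
\item[(a)] $\dfrac{28}{81}\le p_d(1)\le\dfrac38$.
\item[(b)] If $0<\kappa\le\dfrac23$, then $p_d(\kappa)=p_u(\kappa)=\left(\dfrac{\kappa+\kappa^2}{1+\kappa+\kappa^2}\right)^2$.
\item[(c)] As $\kappa\to\infty$, $\ p_d(\kappa)=\dfrac12-\dfrac{1+o(1)}{2\kappa\ln\kappa}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We apply Proposition \ref{prop:twosided}. Since $0<d_k<\kappa$, we always have
\begin{equation}\label{eq:crude}
 P_k\ge\frac12-\frac1{2k}.
\end{equation}

(a) For $\kappa=1$ we find $P_1=4/9$, $P_2=28/81$ and $P_3=224/625$, while $P_k\ge3/8$ for $k\ge4$ by \eqref{eq:crude}. The least of these numbers is $P_2$. Moreover, $c_3=1/5$ and $U_3=3/8$.

(b) The number $P_1=\kappa^2/(1+d_1)^2$ is the value in the statement. By Theorem \ref{thm:undirected}, $p_d(\kappa)\le p_u(\kappa)=P_1$, so it suffices to prove that $P_k\ge P_1$ for all $k$. As $P_1$ increases with $\kappa$, we have $P_1\le100/361<0.278$, and \eqref{eq:crude} settles $k\ge3$. If $\kappa\le3/5$, then $P_1\le(24/49)^2<1/4\le P_2$. If $3/5\le\kappa\le2/3$, then $d_2\ge27/320>1/12$. Hence $d_2(2\kappa-d_2)>0.09$ and $(2+d_2)^2>4.34$, so that
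\[ P_2>\frac12-\frac{1.91}{8.68}>0.279>P_1. \]

(c) Let $\kappa\ge3$. If $P_k<1/2$, then
\[ k>d_k(2\kappa-d_k)\ge\kappa^2\varphi^k\ge\kappa^2\exp(-k/\kappa). \]
Thus $y=k/\kappa$ satisfies $y\exp(y)>\kappa$, which implies $y>\ln\kappa-\ln\ln\kappa$. By \eqref{eq:crude},
\[ p_d(\kappa)\ge\frac12-\frac1{2\kappa(\ln\kappa-\ln\ln\kappa)}. \]

For the matching upper bound we use a different template. Let $c=\sqrt\kappa$, and let $k$ be the least integer with $\varphi^{-k}\ge\kappa$, so that $k=(1+o(1))\kappa\ln\kappa$. Put $L=k+2c$, and take classes $0,1,\dots,k+1$ with $\sigma=(c,1,\dots,1,c)^T/L$. Set $W_{ij}=1$ if $i<j$ or $i,j\in\{0,k+1\}$, and $W_{ij}=0$ otherwise. Again, $LQ_A$ is lower triangular with spectral radius $1$. Define
\[ v_j=\frac{c}{\kappa}\varphi^{j-k}\quad(0\le j\le k),\qquad v_{k+1}=1. \]
For $j\le k$, we have $(LQ_Bv)_j\ge\sum_{i>j}L\sigma_iv_i=c\varphi^{j-k}=\kappa v_j$. In the last row, $(LQ_Bv)_{k+1}\ge cv_0=\varphi^{-k}\ge\kappa$. Hence $\rho(LQ_B)\ge\kappa$. The density is
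\[ \frac1{L^2}\left(\frac{L^2-k-2c^2}2+3c^2\right)=\frac12-\frac{k-4\kappa}{2(k+2\sqrt\kappa)^2}=\frac12-\frac{1+o(1)}{2\kappa\ln\kappa}, \]
and we conclude by Lemma \ref{lem:reduction}(b).
\end{proof}

We comment on each part in turn. The upper bound in (a) is already attained by an unweighted graph with $16$ nodes. Split them into a single node $h$ and three sets $V_1,V_2,V_3$ of five nodes each. Let $B$ contain all edges from $h$, including its loop, all edges from $V_i$ to $V_j$ for $i<j$, and all edges from $V_3$ to $h$. These are $96=\frac38\cdot16^2$ edges. The block row sums of $B$ and of $A$ are, respectively,
\[
\begin{bmatrix}1&5&5&5\\0&0&5&5\\0&0&0&5\\1&0&0&0\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}0&0&0&0\\1&5&0&0\\1&5&5&0\\0&5&5&5\end{bmatrix}.
\]
The first matrix has the eigenvector $(5,2,1,1)^T$, and the second is triangular, so $\rho(B)=\rho(A)=5$.

Part (b) applies to $\kappa=(\sqrt5-1)/2$, for which $\kappa+\kappa^2=1$ and so $p_d(\kappa)=1/4$. Thus the hypothesis $p<1/4$ of \cite[Proposition 3.3]{NW} in fact implies
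\[ \rho(B)<\frac{\sqrt5-1}2\,\rho(A). \]
No smaller factor works, because $p_d(\kappa)<1/4$ for every smaller $\kappa$. Under this hypothesis, \eqref{eq:series} therefore converges at a geometric rate below $0.62$ for every admissible $t$, even when the rate of the classical series is arbitrarily close to $1$.

Part (c) shows a qualitative difference between the two settings. For undirected graphs, $p_u(\kappa)\to1$, so any fixed density $p<1$ can be compensated by a small enough $\theta=t\rho(A)$. For directed graphs, no fixed $\theta>0$ guarantees convergence throughout the range $p<1/2$.

\subsection{Graphs without loops}

Let $A_0$ be the adjacency matrix of a graph without loops, with weights in $[0,1]$. In this case, \cite[Theorem 3.4]{NW} uses the complement $B=ee^T-I-A_0$ with the parameter $-t/(1+t)$. Observe that $A=A_0+I$ and $B$ form a pair, and that $t/(1+t)$ ranges over $(0,\rho(A)^{-1})$ when $t$ ranges over $(0,\rho(A_0)^{-1})$. Hence, all our convergence guarantees apply, with
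\[ \theta=\frac{t}{1+t}\,(\rho(A_0)+1). \]
Our examples apply as well, since the matrices $B$ given by Lemma \ref{lem:reduction}(b) have zero diagonal. The thresholds are therefore the same with and without loops.

In particular, if a simple undirected graph lacks fewer than $7n^2/32$ of its $\binom n2$ potential edges, then the series on its complement converges for every admissible parameter. The constant $7/32$ cannot be increased.

\section{The thresholds at common values of the Katz parameter}\label{sec:values}

The experiments in \cite{NW} use $t=\theta/\rho(A)$ with $\theta=0.9$ and $\theta=0.5$. Table \ref{tab} lists the thresholds for these values, and for the endpoint $\theta=1$, which corresponds to eigenvector centrality. The entries are evaluations of Theorem \ref{thm:undirected} and Proposition \ref{prop:twosided}. By \eqref{eq:crude}, only $k\le6$ has to be examined for the lower bounds.

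\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
$\theta$ & $p_u(1/\theta)$ & lower bound on $p_d(1/\theta)$ & upper bound on $p_d(1/\theta)$\\
\hline
$1$ & $7/16=0.4375$ & $P_2=28/81>0.345$ & $U_3=3/8=0.375$\\
\hline
$0.9$ & $6871/14440\approx0.4758$ & $P_3>0.366$ & $U_3<0.387$\\
\hline
$0.5$ & $2/3$ & $P_5>0.427$ & $U_6<0.440$\\
\hline
\end{tabular}
\caption{\emph{Thresholds for the fraction of missing edges when $t=\theta/\rho(A)$. Below the threshold, \eqref{eq:series} always converges. Arbitrarily close to it, there are unweighted graphs for which \eqref{eq:series} diverges.}}
\label{tab}
\end{table}

For example, the rule of summing the series on whichever of the two graphs has fewer edges is always safe for undirected networks when $\theta=0.5$. It can fail for undirected networks when $\theta=0.9$, and for directed networks at both values.

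\section{Conclusions}

We have studied how many edges a network can lack before the negative parameter Katz series on its complement may diverge. For undirected graphs we found the exact threshold for every Katz parameter, and the constant $1/4$ of \cite{NW} becomes $7/16$. For directed graphs we found the exact worst-case ratio of the spectral radii up to density $100/361$, and the asymptotics of the threshold for small parameters. We also showed that the directed constant lies in $[28/81,3/8]$, and hence is strictly below the undirected one. Whether the example with $16$ nodes is optimal, that is, whether $p_d(1)=3/8$, remains open.

\end{document}
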